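\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools,bm,enumitem,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\volm}{\operatorname{vol}}

\begin{document}
\begin{frontmatter}

\title{Strategic Signaling under Linear Sensitivity Mismatch:
Dimension-Free Bounds for Sources with Bounded Marginal Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Stackelberg signaling with a linear sensitivity mismatch when the
source has a density but need not be Gaussian. Over a noiseless, costless
channel, the encoder's gain over silence is known to be at most a spectral
value of the mismatch matrix, with equality for Gaussian sources. We prove
that the gain is at least this value times an average of min-entropy powers
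of the marginals of the whitened source. Over all dimensions, no better bound
in terms of this average is possible. Together with the slicing theorem of
Klartag and Lehec, the bound shows that the Gaussian formula is correct up to
a universal constant for every log-concave source and every mismatch. Affine
encoders give no such guarantee. We also show that the least favorable
zero-mean source in a relative entropy ball around a Gaussian law is Gaussian,
and we derive a lower bound for noisy channels.
\end{abstract}

\begin{keyword}
Signaling games, Bayesian persuasion, Linear bias, Log-concave distributions.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A sensor that reports to an estimator may want some features of the state to
be tracked and others to be ignored. If it can commit to a reporting policy,
it faces a Bayesian persuasion problem \citep{KG11}, the commitment
counterpart of cheap talk \citep{CS82}. The value of communicating then
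depends on whether the first kind of feature can be disclosed without moving
the estimate of the second.

For Gaussian states and quadratic costs, the two kinds separate exactly
\citep{T18,SB22}. \citet{MVL26} apply this to a \emph{linear sensitivity
mismatch}, in which the decoder estimates $\bm m$ while the encoder wants the
estimate to follow $A\bm m$. In their noiseless equilibrium, the encoder
projects the whitened source onto the negative eigenspace of a mismatch
matrix. Its gain over silence is the sum $S$ of the moduli of the negative
eigenvalues.

For other sources, $S$ remains an upper bound, because it is the value of the
semidefinite relaxation of \citet{T18} and \citet{SB22}. Achievability breaks
down. Uncorrelated components may be dependent, so disclosing one can shift the
estimate of another, at a cost that grows with the positive eigenvalues. For
non-Gaussian priors, earlier work gives pooling and duality characterizations
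\citep{RS10,KX22,DK24}, describes the manifold of optimal posterior means
\citep{MS21}, and formulates conic programs for finite state spaces
\citep{SB22}. To our knowledge, it does not provide a lower bound on the gain
in terms of $S$ that is uniform in the dimension and the mismatch.

This paper proves such a bound for the optimal gain $G$. The source has zero
mean, a finite covariance and a density. The first three contributions concern
the noiseless, costless channel.

\begin{enumerate}[wide]
\item We prove $\bar N S\le G\le S$, where $\bar N\in[0,1]$ is a weighted
average of min-entropy powers of marginals (Theorem~\ref{thm:main}). The
positive eigenvalues do not enter. For every $N\in(0,1)$, the infimum of $G/S$
over all games with $\bar N\ge N$, in all dimensions, is exactly $N$
(Theorem~\ref{thm:tight}).

\item For log-concave sources, we deduce $G\ge cS$ with a universal $c>0$
(Corollary~\ref{cor:lc}). The semidefinite relaxation therefore has a bounded
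gap on this class. Examples show that nonlinear encoders are needed already
for a triangle, and that matching a fixed number of Gaussian moments gives no
such guarantee (Section~\ref{sec:ex}).

\item We find the exact minimum of $G$ over a relative entropy ball centered
at a Gaussian law. A Gaussian source attains it (Theorem~\ref{thm:kl}).

\item We extend the lower bound, with the smallest min-entropy power in place
of the average, to Gaussian channels with a transmission cost
(Theorem~\ref{thm:noisy}).
\end{enumerate}

The proof charges the encoder a fictitious price for mutual information, as in
costly persuasion \citep{GK14}. At the optimum, no posterior can be split
profitably. This gives a constrained form of the cluster-splitting criterion
of deterministic annealing \citep{RGF90}; see \citet{E20} for related
trade-offs between entropy and posterior covariance. Our main step shows that
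the constrained criterion forces every posterior to be narrow on some subspace
of the right dimension, which may vary with the posterior. A narrow posterior
carries much information, and integrating over the price turns this
information into gain.

\textbf{Notation.} Vectors are bold, $\preceq$ is the semidefinite order, and
logarithms are natural. We write $h$ for differential entropy, $D$ for relative
entropy and $\MI$ for mutual information. The span of the first $j$ coordinate
vectors $\bm e_1,\dots,\bm e_j$ of $\R^n$ is $\mathcal E_j$. Finally,
$x_+=\max(x,0)$ and $\log_+x=(\log x)_+$.

\section{Problem Formulation}

\subsection{System Model}

We use the model of \citet{MVL26} with a general source, whose law is known to
both players.
\begin{enumerate}[wide,label=\textbf{\arabic*.}]
\item \emph{Source:} $\bm m\in\R^n$ has a density, zero mean and covariance
$\Sigma_m\succ O$.
\item \emph{Encoding:} $\bm x=\gamma^{\mathrm e}(\bm m)\in\R^n$, where
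$\gamma^{\mathrm e}$ is deterministic and Borel.
\item \emph{Channel:} $\bm y=\bm x+\bm w$, where
$\bm w\sim\N(\bm 0,\Sigma_w)$ is independent of $\bm m$.
\item \emph{Decoding:} $\bm u=\gamma^{\mathrm d}(\bm y)\in\R^n$.
\end{enumerate}

\subsection{Objective Functions and Stackelberg Gain}

The decoder minimizes $\E\|\bm m-\bm u\|^2$. The encoder commits first and
minimizes
\[
J^{\mathrm e}=\E\|A\bm m-\bm b-\bm u\|^2+\rho\,\E\|\bm x\|^2 .
\]
The decoder's best response is $\bm u=\E[\bm m\mid\bm y]$. It satisfies
$\E\bm u=\bm 0$ and $\E[\bm m\bm u^\top]=\E[\bm u\bm u^\top]$. With
$V=I-A-A^\top$, this gives
\[
J^{\mathrm e}=\E\|A\bm m-\bm b\|^2+\E[\bm u^\top V\bm u]+\rho\,\E\|\bm x\|^2 .
\]
The first term is the cost of silence.

\begin{defn}[Stackelberg gain]
The gain of an encoder is $-\E[\bm u^\top V\bm u]-\rho\,\E\|\bm x\|^2$. Its
supremum over all encoders is denoted by $G$.
\end{defn}

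A Stackelberg equilibrium is an encoder attaining $G$, paired with the best
response. Our bounds do not require the supremum to be attained. Outside
Section~\ref{sec:noisy}, we take $\Sigma_w=O$ and $\rho=0$.

\subsection{Spectral Value and Neutral Signals}

Diagonalize the mismatch matrix as
\[
B=\Sigma_m^{1/2}V\Sigma_m^{1/2}=Q\diag(\beta_1,\dots,\beta_n)Q^\top,
\]
with $Q$ orthogonal and $\beta_1\le\dots\le\beta_n$. Let $k$ be the number of
negative eigenvalues. If $k=0$ then $G=0$, so we assume $k\ge1$. Put
$\alpha_i=-\beta_i$ for $i\le k$, and $\alpha_{k+1}=0$. The \emph{spectral
value} is
\[
S=\alpha_1+\dots+\alpha_k .
\]
Let $\mu$ be the law of the whitened source
$\bm z=Q^\top\Sigma_m^{-1/2}\bm m$. Then
\begin{equation}\label{eq:gain}
-\E[\bm u^\top V\bm u]=-\sum_{i=1}^n\beta_i\,\E\big[\E[z_i\mid\bm y]^2\big].
\end{equation}

\begin{defn}[Neutral signal]
A \emph{signal} is a finitely valued random variable $s$ generated from
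$\bm z$, possibly with randomization. Write $\hat{\bm z}=\E[\bm z\mid s]$. The
signal is \emph{neutral} if $\hat{\bm z}\in\mathcal E_k$ almost surely. We set
\[
g(s)=\sum_{i\le k}\alpha_i\,\E\hat z_i^2,\qquad
G_0(\mu)=\sup_{s\text{ neutral}}g(s).
\]
\end{defn}

\begin{prop}[Reduction to neutral signals]\label{prop:red}
We have $G_0(\mu)\le G\le S$.
\end{prop}

\begin{pf}
The upper bound follows from \eqref{eq:gain} and $\E z_i^2=1$.

For the lower bound we use the theorem of \citet{DWW51}. It states that if
$\mu$ is atomless, $\bm\psi$ is an integrable vector function, and the
measurable functions $\chi_1,\dots,\chi_r\ge0$ sum to one, then some Borel
partition $(C_a)$ satisfies
$\int_{C_a}\bm\psi\,d\mu=\int\chi_a\bm\psi\,d\mu$ for all $a$.

Take $\bm\psi=(1,\bm z)$ and $\chi_a(\bm z)=\Pr(s=a\mid\bm z)$. Announcing the
cell that contains $\bm z$ is a deterministic encoder with the same law of
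posterior means as $s$. If $s$ is neutral, its gain is $g(s)$ by
\eqref{eq:gain}. \hfill$\qed$
\end{pf}

Our lower bounds depend on how concentrated the marginals of $\bm z$ can be.

\begin{defn}[Min-entropy powers]
For $W\in\R^{j\times n}$ with $WW^\top=I$, let $f_W$ be the density of
$W\bm z$. Define
\begin{align*}
N_j&=\frac1{2\pi e}\inf_W\|f_W\|_\infty^{-2/j},\\
\bar N&=\frac1S\sum_{j=1}^k j(\alpha_j-\alpha_{j+1})N_j,\qquad
N_*=\min_{j\le k}N_j .
\end{align*}
\end{defn}

Since $-\log\|f_W\|_\infty\le h(W\bm z)\le\frac j2\log(2\pi e)$, we have
$0\le N_j\le1$. The weights in $\bar N$ are nonnegative and sum to one, so
$N_*\le\bar N\le1$. If $\alpha_1=\dots=\alpha_k$, then $\bar N=N_k$.

The definitions of $G_0(\mu)$ and $N_j=N_j(\mu)$ make sense for any weights
$\alpha_1\ge\dots\ge\alpha_k>0$ and any zero-mean law with a density and
finite covariance. The proofs use them in this generality, without whitening
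again.

\section{Noiseless Case: Bayesian Persuasion}

\subsection{Scalar Disclosure}

We first move the estimate along one direction only. Repeated halving is
enough in this case.

\begin{prop}[One direction]\label{prop:one}
If every $\bm\theta^\top\bm z$ with $\|\bm\theta\|=1$ has density at most
$\ell$, then $G\ge\alpha_1/(12\ell^2)$.
\end{prop}

\begin{pf}
Consider a signal value of probability $q$. Its posterior $\nu$ satisfies
$\nu\le\mu/q$. The set
\[
\mathcal Z=\Big\{\int\psi\bm z\,d\nu:\ |\psi|\le1,\ \int\psi\,d\nu=0\Big\}
\]
is convex and compact. For a unit vector $\bm\theta$, let $c$ be a median of
$\bm\theta^\top\bm z$ under $\nu$, and take
$\psi=\operatorname{sign}(\bm\theta^\top\bm z-c)$. The density of
$\bm\theta^\top\bm z$ under $\nu$ is at most $\ell/q$, so
\[
\bm\theta^\top\!\int\psi\bm z\,d\nu
=\int|\bm\theta^\top\bm z-c|\,d\nu\ge\frac q{4\ell}.
\]
Hence $\mathcal Z$ contains the centered ball of radius $q/(4\ell)$.

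Choose $\psi$ representing the point $\frac q{4\ell}\bm e_1$, and append to the
signal a sign drawn with probabilities $(1\pm\psi(\bm z))/2$. Each new value
has probability $q/2$, and the posterior mean moves by
$\pm\frac q{4\ell}\bm e_1$. Start from the constant signal and split every
value in each round. The resulting signals are neutral, and $\E\hat z_1^2$
tends to $\sum_{r\ge0}4^{-r}/(16\ell^2)=1/(12\ell^2)$. \hfill$\qed$
\end{pf}

A log-concave density on $\R$ with unit variance is bounded by $1$
\citep{LV07}. Thus $G\ge S/12$ for log-concave sources when $k=1$. For larger
$k$, Proposition~\ref{prop:one} can lose a factor $k$.

\subsection{Multidimensional Case}

We now disclose all $k$ directions together. The first lemma removes the tails
of the source while keeping its mean at zero.

\begin{lem}[Truncation]\label{lem:trunc}
There are compactly supported zero-mean laws $\mu_l\le\mu/q_l$, with
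$q_l\to1$, such that $G_0(\mu)\ge q_lG_0(\mu_l)$. If
$D(\mu\|\N(\bm0,I))$ is finite, it is the limit of $D(\mu_l\|\N(\bm0,I))$.
\end{lem}

\begin{pf}
Fix $r$ such that $M=\int_{\|\bm z\|\le r}\bm z\bm z^\top d\mu$ is invertible.
Put $\bm c_l=-M^{-1}\int_{\|\bm z\|\le l}\bm z\,d\mu$, so that
$\bm c_l\to\bm0$. For large $l$, the function
\[
\chi_l(\bm z)=\frac{\mathbf 1\{\|\bm z\|\le l\}
+\bm c_l^\top\bm z\,\mathbf 1\{\|\bm z\|\le r\}}{1+r\|\bm c_l\|}
\]
takes values in $[0,1]$ and satisfies $\int\chi_l\bm z\,d\mu=\bm0$. It tends to
$1$ pointwise. Set $q_l=\int\chi_l\,d\mu$ and $\mu_l=\chi_l\mu/q_l$.

Given a neutral signal for $\mu_l$, use it with probability $\chi_l(\bm z)$
and send a new symbol otherwise. The new symbol has posterior mean $\bm0$.
This proves $G_0(\mu)\ge q_lG_0(\mu_l)$. The last claim follows by dominated
convergence, since $\chi_l\log\chi_l$ is bounded. \hfill$\qed$
\end{pf}

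Suppose now that $\mu$ has compact support. Fix $\delta>0$ and partition the
support, up to a null set, into finitely many cells of positive mass and
diameter at most $\delta$. Let $\mathcal S_\delta$ be the set of neutral
signals that depend on $\bm z$ only through its cell. The information
$\MI(\bm z;s)$ is bounded on $\mathcal S_\delta$.

\begin{lem}[Optimal posteriors are narrow]\label{lem:narrow}
Let $0<d_1\le\dots\le d_k$. The functional
\begin{equation}\label{eq:reg}
\sum_{i\le k}\frac{\E\hat z_i^2}{d_i}-2\,\MI(\bm z;s)
\end{equation}
attains its maximum on $\mathcal S_\delta$. For each posterior of a maximizer
and each $j\le k$, the $j$th smallest eigenvalue of the posterior covariance
is at most $d_j+\delta^2$.
\end{lem}

\begin{pf}
\emph{Step 1: Existence.} Let $p_a$ and $\bm z_a$ be the mass and the centroid
of cell $a$. For a probability vector $\bm\nu$ on the cells, put
$\bar{\bm z}(\bm\nu)=\sum_a\nu_a\bm z_a$. Let $\mathcal P$ be the polytope of
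those $\bm\nu$ with $\bar{\bm z}(\bm\nu)\in\mathcal E_k$.

Signals in $\mathcal S_\delta$ correspond to finite convex decompositions
$\bm p=\sum_sq_s\bm\nu^s$ with $q_s>0$ and $\bm\nu^s\in\mathcal P$. The
functional \eqref{eq:reg} equals $\sum_sq_sF(\bm\nu^s)$, where
\[
F(\bm\nu)=\sum_{i\le k}\frac{\bar z_i(\bm\nu)^2}{d_i}
-2\sum_a\nu_a\log\frac{\nu_a}{p_a}.
\]
Since $F$ is continuous on $\mathcal P$, the convex hull of its graph is
compact. The maximum is therefore attained.

\emph{Step 2: Splitting a posterior.} Let $\bm\nu$ be a posterior of a
maximizer, and let $\Gamma$ be the covariance of the centroids under $\bm\nu$.
Take any $\bm\theta\in\R^n$ with $\Gamma\bm\theta\in\mathcal E_k$, and put
\[
\nu_a^\pm=\nu_a\big(1\pm\varepsilon\,\bm\theta^\top
(\bm z_a-\bar{\bm z}(\bm\nu))\big).
\]
For small $\varepsilon$, these are probability vectors with means
$\bar{\bm z}(\bm\nu)\pm\varepsilon\Gamma\bm\theta$. They lie in $\mathcal P$
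and average to $\bm\nu$. Optimality and a Taylor expansion give
\begin{align*}
0&\ge\tfrac12F(\bm\nu^+)+\tfrac12F(\bm\nu^-)-F(\bm\nu)\\
&=\varepsilon^2\Big(\sum_{i\le k}\frac{(\Gamma\bm\theta)_i^2}{d_i}
-\bm\theta^\top\Gamma\bm\theta\Big)+O(\varepsilon^4).
\end{align*}
Consequently,
\begin{equation}\label{eq:soc}
\sum_{i\le k}\frac{(\Gamma\bm\theta)_i^2}{d_i}\le\bm\theta^\top\Gamma\bm\theta
\quad\text{whenever }\Gamma\bm\theta\in\mathcal E_k .
\end{equation}

\emph{Step 3: Counting dimensions.} Suppose that the $j$th smallest eigenvalue
of $\Gamma$ exceeds $d_j$. The eigenvectors with eigenvalue above $d_j$ then
span a space $\mathcal H$ of dimension at least $n-j+1$. Hence
$\mathcal H\cap\mathcal E_j$ contains a unit vector $\bm v$. Choose
$\bm\theta\in\mathcal H$ with $\Gamma\bm\theta=\bm v$. Then
\[
\bm\theta^\top\Gamma\bm\theta<\frac1{d_j}\le\sum_{i\le j}\frac{v_i^2}{d_i},
\]
which contradicts \eqref{eq:soc}.

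Finally, the posterior of $\bm z$ is the mixture, with weights $\nu_a$, of the
conditional laws of $\mu$ on the cells. Its covariance is at most
$\Gamma+\delta^2I$. \hfill$\qed$
\end{pf}

\begin{lem}[Integration over the price]\label{lem:env}
Let $R$ be a bounded functional on $\mathcal S_\delta$, with value $R_0$ at the
constant signal. Suppose that $s_t$ maximizes $g-tR$ for each $t>0$. Then, for
every $T>0$,
\[
G_0(\mu)\ge\int_0^TR(s_t)\,dt-TR_0 .
\]
\end{lem}

\begin{pf}
The function $\Omega(t)=\sup_{\mathcal S_\delta}(g-tR)$ is convex and Lipschitz
on $[0,\infty)$. It has $-R(s_t)$ as a subgradient at $t$, so
$\Omega'(t)=-R(s_t)$ almost everywhere. Integrate, and use
$\Omega(0)\le G_0(\mu)$ and $\Omega(T)\ge-TR_0$. \hfill$\qed$
\end{pf}

These lemmas yield the main result.

\begin{thm}[Spectral lower bound]\label{thm:main}
For every dimension, every matrix $A$ with $k\ge1$, and every zero-mean source
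with a density and finite covariance, the noiseless gain satisfies
\[
\bar N S\le G_0(\mu)\le G\le S .
\]
\end{thm}

\begin{pf}
By Proposition~\ref{prop:red}, only the first inequality needs proof. The laws
in Lemma~\ref{lem:trunc} satisfy $N_j(\mu_l)\ge q_l^{2/j}N_j(\mu)$. We may
therefore assume that $\mu$ has compact support.

\emph{Step 1: Information at a given price.} Take $R(s)=2\,\MI(\bm z;s)$, so
that $R_0=0$. Maximizing $g-tR$ is the same as maximizing \eqref{eq:reg} with
$d_i=t/\alpha_i$. Let $\nu$ be a posterior law of $\bm z$ under a maximizer
$s_t$, and fix $j\le k$ with $N_j>0$.

Let the rows of $W$ be orthonormal eigenvectors for the $j$ smallest
eigenvalues of the covariance of $\nu$. Write $W\nu$ and $W\mu$ for the image
laws. Data processing, the Gaussian maximum entropy bound and
Lemma~\ref{lem:narrow} give
\begin{align*}
2D(\nu\|\mu)&\ge2D(W\nu\|W\mu)\\
&\ge-2h(W\nu)-2\log\|f_W\|_\infty\\
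&\ge\sum_{i\le j}\log\frac{N_j}{t/\alpha_i+\delta^2}.
\end{align*}
The matrix $W$ depends on $\nu$, but the last expression does not. Since
$\MI(\bm z;s_t)$ is the average of $D(\nu\|\mu)$, the same expression bounds
$R(s_t)$ from below. Also $R(s_t)\ge0$.

\emph{Step 2: From information to gain.} Apply Lemma~\ref{lem:env}, and let
$T\to\infty$ and $\delta\downarrow0$. By monotone convergence,
$G_0(\mu)\ge\int_0^\infty\Psi(t)\,dt$, where
\[
\Psi(t)=\max_{0\le j\le k}\ \sum_{i\le j}\log\frac{\alpha_iN_j}{t}.
\]
Here the term $j=0$ is zero, and terms with $N_j=0$ are omitted.

\emph{Step 3: Evaluating the integral.} Let $k'$ be the largest $j\le k$ with
$N_j>0$. If there is none, the claim is trivial. As a function of $-\log t$,
$\Psi$ is convex and piecewise linear, with integer slopes rising from $0$ to
$k'$. It vanishes for large $t$. Hence there are $c_1\ge\dots\ge c_{k'}>0$ with
\[
\Psi(t)=\sum_{i\le k'}\log_+\frac{c_i}t,\qquad
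\int_0^\infty\Psi(t)\,dt=\sum_{i\le k'}c_i .
\]
Comparing the two formulas for $\Psi$ at $t=c_j$ gives
$\prod_{i\le j}(c_i/\alpha_i)\ge N_j^{\,j}$ for $j\le k'$. By the AM--GM
inequality,
\[
\sum_{i\le j}\frac{c_i}{\alpha_i}\ge jN_j .
\]
With $c_i=0$ for $i>k'$, this holds for all $j\le k$. Summation by parts now
gives
\[
\sum_{i\le k}c_i
=\sum_{j\le k}(\alpha_j-\alpha_{j+1})\sum_{i\le j}\frac{c_i}{\alpha_i}
\ge\bar NS,
\]
as required. \hfill$\qed$
\end{pf}

\begin{cor}[Two classes of sources]\label{cor:lc}
The following bounds hold for every $n$ and every $A$.
\begin{enumerate}[wide,label=\textbf{\arabic*.}]
\item There is a universal $c>0$ such that $cS\le G\le S$ for every zero-mean
source with a log-concave density.
\item Let $\bm m$ be an invertible linear image of a vector whose components
are independent, with zero mean, unit variance and densities at most $K$. Then
$G\ge S/(4\pi eK^2)$. In particular, $G\ge\frac3{\pi e}S>0.35\,S$ for the
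uniform law on a centered parallelepiped.
\end{enumerate}
\end{cor}

\begin{pf}
The slicing theorem of \citet{KL25}, which builds on \citet{G24}, has the
following equivalent functional form \citep{B88,K06}. There is a universal $L$
such that, for every $j$, every log-concave density on $\R^j$ with identity
covariance is bounded by $L^j$. Each $W\bm z$ has identity covariance and is
log-concave by Pr\'ekopa's theorem. Thus $N_j\ge1/(2\pi eL^2)$.

In the second case, $\bm z$ is an orthogonal image of the independent vector.
By \citet{LPP16}, a product of densities bounded by $K$ has all its
$j$-dimensional orthogonal marginals bounded by $(\sqrt2K)^j$. Thus
$N_j\ge1/(4\pi eK^2)$. Uniform components have $K^2=1/12$. \hfill$\qed$
\end{pf}

\subsection{Tightness}

The factor in Theorem~\ref{thm:main}, including the constant $2\pi e$, cannot
be improved. The players in the extremal examples disagree about only one
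coordinate.

\begin{thm}[Worst-case ratio]\label{thm:tight}
For every $N\in(0,1)$, the infimum of $G/S$ over all dimensions, sources and
matrices $A$ with $\bar N\ge N$ equals $N$.
\end{thm}

\begin{pf}
Theorem~\ref{thm:main} shows that the infimum is at least $N$.

\emph{Step 1: Construction.} Fix $\sigma_0^2\in(N,1)$, $\eta>0$ and
$p\in(0,1)$, and let $n=k+1$. Take three independent variables:
$\bm v$ uniform on the ball $\mathcal B\subset\R^k$ of radius $\sqrt{k+2}$,
$\zeta$ uniform on $[-\sqrt3,\sqrt3]$, and $\xi$ Bernoulli with mean $p$.
Define $\sigma_1>0$ by $(1-p)\sigma_0^2+p\sigma_1^2=1$. Then
$\sigma_0\le\sigma_1\le p^{-1/2}$. Put
\[
(m_1,\dots,m_k)=\sigma_\xi\bm v,\qquad
m_n=\frac1{\sqrt2}\Big(\zeta+\frac{\xi-p}{\sqrt{p(1-p)}}\Big).
\]
This source has zero mean and $\Sigma_m=I$. Let $\kappa=(1+1/\eta)(k+2)$ and
$A=\diag(I_k,\frac12-4\kappa)$. Then $B=\diag(-I_k,8\kappa)$, $S=k$ and
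$\bar N=N_k$.

\emph{Step 2: Marginals.} Given $\xi$, the source is uniform on a cylinder with
base $\sigma_\xi\mathcal B$ and height $\sqrt6$. Its projection onto any
hyperplane has density at most the diameter divided by the volume, hence at
most
\[
\frac{2\sigma_\xi\sqrt{k+2}+\sqrt6}{\sqrt6\,\sigma_\xi^k\volm(\mathcal B)}
\le\frac{\sqrt{k+2}+1}{\sigma_0^k\volm(\mathcal B)} .
\]
The mixture obeys the same bound. By Stirling's formula,
$\volm(\mathcal B)^{2/k}\to2\pi e$. We can therefore fix $k$ so large that
$N_k\ge N$ for every $p$.

\emph{Step 3: Gain.} Consider any encoder and put
$\omega=\E[\xi\mid\bm y]/\sqrt p\ge0$, so that $\E\omega=\sqrt p$. Conditioning
the definition of $m_n$ on $\bm y$ gives $\omega\le\sqrt2|u_n|+3$. Separating
the cases $\omega\le6$ and $\omega>6$, we obtain
\[
\omega^2\le6\omega+8u_n^2 .
\]
The first $k$ coordinates of $\bm u$ form the vector
\[
\sigma_0\E[\bm v\mid\bm y]+(\sigma_1-\sigma_0)\E[\xi\bm v\mid\bm y],
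\]
whose second term has norm at most $\sqrt{k+2}\,\omega$. The gain is therefore
at most
\[
(1+\eta)\sigma_0^2k+\kappa\E\omega^2-8\kappa\E u_n^2
\le(1+\eta)\sigma_0^2k+6\kappa\sqrt p .
\]
Letting $p\to0$ shows that the infimum is at most $(1+\eta)\sigma_0^2$. This
number can be chosen arbitrarily close to $N$. \hfill$\qed$
\end{pf}

\subsection{Sources near a Gaussian Law}

A Gaussian source has $N_j=1/e$, so Theorem~\ref{thm:main} loses a factor $e$
there. A different penalty in Lemma~\ref{lem:env} removes this loss. Write
$\phi(x)=x-1-\log x$.

\begin{thm}[Least favorable source]\label{thm:kl}
Fix $\Sigma_0\succ O$ and $\varepsilon>0$. Let $-\alpha_1,\dots,-\alpha_k$ be
the negative eigenvalues of $\Sigma_0^{1/2}V\Sigma_0^{1/2}$, with $k\ge1$. Let
$T>0$ be the unique solution of
$\sum_{i\le k}\phi\big(T/(T+\alpha_i)\big)=2\varepsilon$. Among zero-mean
sources whose relative entropy with respect to $\N(\bm0,\Sigma_0)$ is at most
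$\varepsilon$,
\[
\min G=\sum_{i\le k}\frac{T\alpha_i}{T+\alpha_i},
\]
and a Gaussian source attains the minimum.
\end{thm}

\begin{pf}
Define $Q$, $\bm z$ and $\mu$ using $\Sigma_0$ in place of $\Sigma_m$. Identity
\eqref{eq:gain} and the bound $G\ge G_0(\mu)$ still hold. Put
$\Delta=D(\mu\|\N(\bm0,I))$. We claim that, for every $T>0$,
\begin{equation}\label{eq:kl}
G_0(\mu)\ge T\sum_{i\le k}\log\Big(1+\frac{\alpha_i}T\Big)-2T\Delta .
\end{equation}
By Lemma~\ref{lem:trunc}, we may assume compact support. For
$s\in\mathcal S_\delta$ with posterior laws $\nu^s$, take
\begin{align*}
R(s)&=2\,\E\,D\big(\nu^s\|\N(\hat{\bm z},I)\big)\\
&=2\,\MI(\bm z;s)+2\Delta-\E\|\hat{\bm z}\|^2 .
\end{align*}
Then $R_0=2\Delta$. By neutrality, maximizing $g-tR$ is the same as maximizing
\eqref{eq:reg} with $d_i=t/(t+\alpha_i)$.

By the maximum entropy bound, $2D(\nu^s\|\N(\hat{\bm z},I))$ is at least the
sum of $\phi$ over the eigenvalues of the covariance of $\nu^s$. The function
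$\phi$ is nonnegative, and it decreases on $(0,1]$. Lemma~\ref{lem:narrow}
therefore gives
\[
R(s_t)\ge\sum_{i\le k}\phi\big(\min\{1,d_i+\delta^2\}\big).
\]
Apply Lemma~\ref{lem:env} and let $\delta\downarrow0$. Since
$\phi(t/(t+\alpha))$ is the derivative of $t\log(1+\alpha/t)$, we obtain
\eqref{eq:kl}.

For the value of $T$ in the statement, \eqref{eq:kl} and
$\Delta\le\varepsilon$ give $G\ge\sum_iT\alpha_i/(T+\alpha_i)$. For equality,
let $\bm z$ have independent Gaussian components, with variance
$T/(T+\alpha_i)$ for $i\le k$ and variance $1$ otherwise. Then
$\Delta=\varepsilon$, and \eqref{eq:gain} gives
$G\le\sum_{i\le k}\alpha_i\E z_i^2$, which is the stated value. \hfill$\qed$
\end{pf}

\begin{cor}[Stability of the Gaussian formula]
Let $\Delta$ be the relative entropy of the source with respect to
$\N(\bm0,\Sigma_m)$. Then $S-2\alpha_1\Delta\le G\le S$.
\end{cor}

\begin{pf}
Assume $\Delta<\infty$. Fix $T>\alpha_1$ and put $\eta_i=1-\alpha_i/T$ for
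$i\le k$. Replacing $z_i$ by $\sqrt{\eta_i}z_i$ and $\alpha_i$ by
$\alpha_i/\eta_i$ leaves $G_0$ unchanged. Because $\bm z$ has identity
covariance, it adds $\sum_i\phi(\eta_i)$ to $2\Delta$. Then \eqref{eq:kl} reads
\[
G_0\ge T\sum_{i\le k}\big(-\log\eta_i-\phi(\eta_i)\big)-2T\Delta=S-2T\Delta .
\]
Let $T\downarrow\alpha_1$. \hfill$\qed$
\end{pf}

At $\Delta=0$, this recovers the equilibrium value found by \citet{MVL26}.

\section{Noisy Case: Signaling Game}\label{sec:noisy}

A neutral signal remains neutral after it passes through a channel. The
encoder can therefore compute such a signal first and then modulate it
linearly.

\begin{thm}[Gain over a noisy channel]\label{thm:noisy}
Let $\rho>0$, and let $0<\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of
$\Sigma_w$. For every zero-mean source with a density and finite covariance,
\[
G\ge\sum_{i\le k}\Big(\sqrt{N_*\alpha_i}-\sqrt{\rho\lambda_i}\Big)_+^2 .
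\]
\end{thm}

\begin{pf}
Assume $N_*>0$ and fix $0<c<N_*$.

\emph{Step 1: Disclosure in every direction.} Let $\mathcal C$ be the set of
covariance matrices of $(\hat z_1,\dots,\hat z_k)$ over neutral signals. It is
convex, because one may choose between two signals by an announced coin toss.
We claim that it contains some $C\succ cI$.

If not, separation gives a nonzero $M\succeq O$ with $\tr(MC)\le c\tr M$ for
all $C\in\mathcal C$. Rotate $\mathcal E_k$ so that $M$ is diagonal with
decreasing entries. This does not change any $N_j$. Apply the bound on $G_0$
in Theorem~\ref{thm:main}, with the positive eigenvalues of $M$ as weights. It
gives $\sup_{\mathcal C}\tr(MC)\ge N_*\tr M$, a contradiction.

Fix a neutral signal $s$ with $C\succ cI$. As in Proposition~\ref{prop:red}, we
may take it to be a function of $\bm m$.

\emph{Step 2: Modulation.} The vector $(\sqrt{\alpha_i}\hat z_i)_{i\le k}$ has
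covariance at least $c\diag(\alpha_1,\dots,\alpha_k)$. Its ordered principal
components $\omega_i$ thus have variances $v_i\ge c\alpha_i$. Send
$\sqrt{P_i/v_i}\,\omega_i$ along the $i$th eigenvector of $\Sigma_w$. The
total power is $\sum_iP_i$.

The channel input is a function of $s$, so
$\E[\bm z\mid\bm y]=\E[\hat{\bm z}\mid\bm y]\in\mathcal E_k$. By
\eqref{eq:gain}, and by comparison with the linear estimator of each
$\omega_i$, the gain is
\[
\sum_{i\le k}\Big(\E\big[\E[\omega_i\mid\bm y]^2\big]-\rho P_i\Big)
\ge\sum_{i\le k}\Big(\frac{c\alpha_iP_i}{P_i+\lambda_i}-\rho P_i\Big).
\]
The maximum of the $i$th term over $P_i\ge0$ is
$(\sqrt{c\alpha_i}-\sqrt{\rho\lambda_i})_+^2$. Let $c\uparrow N_*$.
\hfill$\qed$
\end{pf}

The matrices $A$, $\Sigma_m$ and $\Sigma_w$ need not commute. For log-concave
sources, $N_*$ is bounded below by a universal constant, as shown in the proof
of Corollary~\ref{cor:lc}.

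\section{Illustrations}\label{sec:ex}

We return to the noiseless channel and give three examples.

\textbf{Affine encoders can all be worse than silence.} Let $\bm m$ be uniform
on the equilateral triangle with vertices $(0,2\sqrt2)$ and
$(\pm\sqrt6,-\sqrt2)$, and let $A=\diag(1,-4)$. Then $\Sigma_m=I$, $S=1$, and
the gain is $\E u_1^2-9\,\E u_2^2$. An invertible affine encoder has gain $-8$.

An affine encoder of rank one reveals $\zeta=\bm\theta^\top\bm m$ for some unit
vector $\bm\theta$. The symmetries of the triangle and the moments of $m_2$
give
\begin{gather*}
\E[m_2\zeta]=\theta_2,\qquad \E\zeta^4=\tfrac{12}5,\\
\E[m_2\zeta^2]=\tfrac{2\sqrt2}5(2\theta_2^2-1).
\end{gather*}
The Cauchy--Schwarz inequality, applied to $u_2$ against $\zeta$ and against
$\zeta^2-1$, yields
\[
\E u_2^2\ge\max\Big\{\theta_2^2,\ \tfrac8{35}(1-2\theta_2^2)^2\Big\}
\ge\tfrac18 .
\]
Every nonconstant affine encoder thus has gain at most $-1/8$. This includes
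the spectral rule, which reveals $m_1$. In contrast, the sign of $m_1$ is a
neutral signal with gain $(\E|m_1|)^2=2/3$.

\textbf{Gaussian moments are not enough.} Let $n=2k$, split
$\bm m=(\bm m_1,\bm m_2)$ into two blocks of size $k$, and take
\[
A=\frac12\begin{bmatrix}I&M^\top\\M&I\end{bmatrix},\qquad\det M=1 .
\]
If $\Sigma_m=I$, then $S$ is the sum of the singular values of $M$, so
$S\ge k$. The gain of any encoder is
\begin{equation}\label{eq:cross}
2\,\E[\bm u_2^\top M\bm u_1]=2\,\E[\bm m_2^\top M\bm u_1].
\end{equation}

Fix $d\ge2$ and take $M=I$. Apply Carath\'eodory's theorem to a product of
Gauss--Hermite rules. This gives a random vector $\bm v\in\R^k$ with standard
Gaussian moments up to order $d$ and at most $(k+1)^d$ atoms $\bm v_a$. Each
atom has norm at most $c_d\sqrt k$, where $c_d$ depends only on $d$. Let
$\bm g$ and $\bm m_2$ be standard Gaussian, with $\bm v,\bm g,\bm m_2$
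independent, and put
\[
\bm m_1=\sqrt{1-1/k}\;\bm v+\bm g/\sqrt k .
\]
The source has a density and matches $\N(\bm0,I)$ in all moments up to order
$d$. Since $\E[\bm v\mid\bm y]$ lies in the convex hull of the atoms,
\eqref{eq:cross} gives
\begin{align*}
G&\le2\,\E\max_a\bm m_2^\top\bm v_a+2\sqrt k\\
&\le2c_d\sqrt{2dk\log(k+1)}+2\sqrt k .
\end{align*}
Hence $G/S\to0$ as $k\to\infty$, although every eigenvalue of $B$ is $\pm1$.

\textbf{The log-concave bound contains a slicing estimate.} Keep the block
form of $A$. Let $\bm m_1$ be uniform on a convex body $\mathcal K\subset\R^k$,
with zero mean and identity covariance, and let $\bm m_2$ be an independent
standard Gaussian vector. This source is log-concave. The reverse Urysohn
inequality \citep[Ch.~6]{AGM15} provides a universal $C$ and a matrix $M$ with
$\det M=1$ such that
\[
\E\max_{\bm v\in\mathcal K}\bm m_2^\top M\bm v
\le Ck\log(k+1)\volm(\mathcal K)^{1/k}.
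\]
By \eqref{eq:cross}, a bound $G\ge cS$ forces
\[
\volm(\mathcal K)^{-1/k}\le(2C/c)\log(k+1).
\]
The left side is the isotropic constant of $\mathcal K$. Any proof of the
first part of Corollary~\ref{cor:lc} therefore also proves the slicing theorem
up to one logarithm.

\section{Conclusion and Perspectives}

For log-concave sources, the spectrum of the mismatch matrix determines the
encoder's noiseless gain up to a universal factor, even when the Gaussian
disclosure rule is worse than silence. For general sources with a density, the
guaranteed fraction of the spectral value is the average min-entropy power
$\bar N$, and this is exact in the worst case over dimensions.

These results bound the value of the game and do not identify the optimal
encoder. Open questions include the best constant for log-concave sources, an
efficient construction of the signals in Theorem~\ref{thm:main}, and an upper
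bound to compare with Theorem~\ref{thm:noisy}.

\end{document}
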